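\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{note}{Remark}[section]
\newcommand{\one}{\mathsf{1}^T}
\newcommand{\AEP}{\mathrm{AEP}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A Short Proof of Block-Erasure Bounds for Streaming Codes over the Gilbert-Elliott Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A streaming code is usually built from a scalar block code of length $n$ that tolerates, in each window of $\tau+1$ symbols, either $a$ arbitrary erasures or a burst of length $b$, where $1\le a\le b\le\tau$. For $\tau+1\le n\le\tau+b$, Vajha, Ramkumar, Jhamtani and Kumar gave upper and lower bounds, computable in polynomial time, on the probability that a stationary Gilbert-Elliott (GE) channel violates this window constraint. This paper gives a short, self-contained proof of the same bounds, valid for $\tau+1\le n\le\tau+b+2$. The original case analysis is replaced by a two-sentence gluing lemma for the upper bound and by a comparison of three nested sets for the lower bound. Both bounds are written out as sums of products of $2\times2$ matrices. A separate argument shows that for $\tau+1\le n\le2\tau+2$ the probability itself can be computed exactly with polynomially many arithmetic operations.
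\end{abstract}

\section{Introduction}

In interactive communication, a lost packet is of use only if it is recovered before a deadline. Streaming codes are packet-level erasure codes that meet such a deadline. Losses in a network are often described by the Gilbert-Elliott (GE) channel \cite{gilbert,elliott}, but the codes are designed for a deterministic substitute, the delay-constrained sliding-window (DCSW) channel of \cite{Badr}. The $(a,b,\tau)$ DCSW channel requires that the erasures in each window of $\tau+1$ packets either number at most $a$ or fit inside $b$ consecutive positions, and the decoder is allowed a delay of $\tau$ packets. Codes of optimal rate for this channel are known \cite{Fong,NikPVK}. To learn what they guarantee over the GE channel, one needs the probability that the GE channel produces a pattern which the DCSW channel forbids. The main result of Vajha, Ramkumar, Jhamtani and Kumar \cite{VRJK} is a pair of efficiently computable bounds on this probability, for block lengths $\tau+1\le n\le\tau+b$. Our aim is to give a simpler proof of that result.

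\subsubsection*{Notation}
We write $[u,v]$ for the set of integers $t$ with $u\le t\le v$, and put $[v]=[1,v]$, $x^+=\max\{x,0\}$ and $\one=[1\ 1]$. An erasure pattern $(e_1,\dots,e_n)\in\{0,1\}^n$ is identified with the set $E=\{t\mid e_t=1\}\subseteq[n]$. We put $E[u,v]=E\cap[u,v]$ and $w[u,v]=|E[u,v]|$. Intervals may extend beyond $n$, and positions beyond $n$ count as unerased. The span of a finite set is $\spn X=\max X-\min X+1$, with $\spn\emptyset=0$.

\subsubsection*{Outline}
Section~\ref{sec:pre} reviews earlier work and sets up the problem. Section~\ref{sec:prob} gives the one probability formula needed for the bounds, and Section~\ref{sec:block} applies it to block codes. Section~\ref{sec:esc} proves the bounds and then treats exact computation. Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:pre}

\subsubsection{GE Channel}
The GE$(\alpha,\beta,\epsilon_0,\epsilon_1)$ channel is driven by a Markov chain $S_0,S_1,\dots$ on $\{0,1\}$, which leaves state $0$ with probability $\alpha$ and leaves state $1$ with probability $\beta$. We assume $\alpha+\beta>0$ and give $S_0$ the stationary law $\Pi=(\alpha+\beta)^{-1}[\beta\ \ \alpha]^T$. Given the states, the erasure indicators $e_t$ are independent, and $e_t=1$ with probability $\epsilon_{S_t}$. Weight and burst statistics of such channels are derived from generating series in \cite{PimBla}. In \cite{Huang}, the error probability of random linear streaming codes over a GE channel is determined for large fields. That quantity differs from the one studied here.

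\subsubsection{Streaming Codes from Scalar Codes}
Fix $1\le a\le b\le\tau$ and $n\ge\tau+1$ throughout. (For $b>\tau$ the window constraint is vacuous.) Call a finite set $X$ of integers \emph{basic} if $|X|\le a$ or $\spn X\le b$. We will use the following evident property repeatedly:
\begin{center}
\emph{Heredity: every subset of a basic set is basic.}
\end{center}
A pattern $E\subseteq[n]$ is an \emph{admissible erasure pattern} if $E[j,j+\tau]$ is basic for all $j\in[n-\tau]$. By heredity from the last window, $E[j,j+\tau]$ is then basic for every $j\ge1$. We denote the family of admissible patterns by $\AEP$. A block code that corrects all of them with delay $\tau$ is called an $(a,b,\tau)$ embedded scalar code (ESC) in \cite{VRJK}. Placing its codewords diagonally or horizontally in a packet stream gives a streaming code. The rate-optimal codes of \cite{Fong,NikPVK} have $n=\tau+1+b-a$.

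\subsection{Problem Setup}
As in \cite{VRJK}, an ESC is credited with correcting the admissible patterns and no others. Its block-erasure probability (BEP) is therefore
\[
P_{ESC}(n,a,b,\tau)=1-P(\AEP).
\]
Let $R=\{E\mid E\text{ is basic}\}$ and $R_1=\{E\mid E[1,\tau+1]\text{ is basic}\}$. Block codes of lengths $n$ and $\tau+1$ that correct exactly the basic patterns have BEP
\[
P_{rand,burst}(n,a,b)=1-P(R),\qquad P_{rand,burst}(\tau+1,a,b)=1-P(R_1).
\]
Heredity gives $R\subseteq\AEP\subseteq R_1$, so $P_{ESC}$ lies between these two numbers. The main result of \cite{VRJK} (Lemmas V.2 and V.3 there) sharpens this by means of two explicit families $\hat U$ and $\hat L$, which we recall in Section~\ref{sec:esc}. It states that for $\tau+1\le n\le\tau+b$,
\begin{equation}\label{eq:main}
P_{rand,burst}(\tau+1,a,b)\le 1-P(\hat L)\le P_{ESC}(n,a,b,\tau)\le 1-P(\hat U)\le P_{rand,burst}(n,a,b),
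\end{equation}
and the bounds can be evaluated in polynomial time.

\subsubsection*{Contributions}
We prove \eqref{eq:main} for the same families and for $\tau+1\le n\le\tau+b+2$ (Theorem~\ref{thm:main}), without using any result of \cite{VRJK}. The only earlier proof known to us is the original one, and each of its three parts is simplified.
\begin{itemize}
\item For the upper bound, \cite{VRJK} slides a window across two types of pattern and treats three ranges of window positions for each type. We show that both types consist of two basic pieces whose overlap has enough unerased positions. One gluing lemma then covers all windows of both types.
\item For the lower bound, \cite{VRJK} examines the window at the first erasure in two arguments by contradiction, with subcases for the end of the block. We use the same window, but observe that membership in $\hat L$ says only that one particular set is basic. Both inequalities involving $\hat L$ then follow from heredity.
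\item For the evaluation, \cite{VRJK} develops a bivariate generating function, a binomial mixture and an induction over windows, and leaves the final expressions implicit. We expand one matrix power and give the expressions.
\end{itemize}
The families $\hat U$ and $\hat L$ are due to \cite{VRJK}. Separating bursts by $\tau+1-a$ unerased packets is familiar from the periodic channel in the converse of \cite{Badr}; the gluing lemma lets these packets be scattered among erasures. The matrix method of Section~\ref{sec:prob} is standard \cite{PimBla,Rabiner}. Theorem~\ref{thm:exact}, on exact computation for $n\le2\tau+2$, is a supplement and plays no part in the proof of \eqref{eq:main}.

\section{Pattern Probabilities in the GE Channel}\label{sec:prob}

Put
\[
\Psi=\begin{bmatrix}1-\alpha&\beta\\ \alpha&1-\beta\end{bmatrix},\qquad
\Psi_1=\begin{bmatrix}\epsilon_0&0\\0&\epsilon_1\end{bmatrix}\Psi,\qquad
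\Psi_0=\Psi-\Psi_1 .
\]
Let $Q_m(x)$ be the coefficient of $z^x$ in $(\Psi_0+z\Psi_1)^m$, and let $Q_m[p,q]=\sum_{x\in[p,q]}Q_m(x)$. In particular, $Q_m(0)=\Psi_0^m$, $Q_m(m)=\Psi_1^m$ and $Q_m[0,m]=\Psi^m$.

\begin{lem}\label{lem:prob}
Take consecutive intervals of lengths $m_1,\dots,m_\ell\ge0$, starting at time $1$. The probability that, for each $j$, the number of erasures in the $j$-th interval lies in $[p_j,q_j]$ is
\[
\one Q_{m_\ell}[p_\ell,q_\ell]\cdots Q_{m_1}[p_1,q_1]\,\Pi .
\]
\end{lem}
\begin{proof}
The $(s',s)$ entry of $\Psi_e$ is $P(S_t=s',e_t=e\mid S_{t-1}=s)$. Summing over the states, a word $(e_1,\dots,e_N)$ has probability $\one\Psi_{e_N}\cdots\Psi_{e_1}\Pi$. Expanding the displayed product gives this term once for each word that meets the constraints.
\end{proof}

The recursion $Q_m(x)=\Psi_0Q_{m-1}(x)+\Psi_1Q_{m-1}(x-1)$ tabulates all $Q_m(x)$ with $m\le n$, along with their partial sums in $x$, in $O(n^2)$ arithmetic operations. We write $\xi_i=\Psi_1\Psi_0^{i-1}\Pi$ for the factor expressing that the first erasure is at time $i$.

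\section{Block Codes over the GE Channel}\label{sec:block}

Let $R_A=\{E\mid |E|\le a\}$. A basic pattern outside $R_A$ has a first erasure $i$, at least $a$ further erasures in the next $k_i=\min\{b-1,n-i\}$ positions, and none after those. Lemma~\ref{lem:prob} gives
\begin{equation}\label{eq:block}
P(R_A)=\one Q_n[0,a]\Pi,\qquad
P_{rand,burst}(n,a,b)=1-P(R_A)-\sum_{i=1}^n\one\Psi_0^{\,n-i-k_i}Q_{k_i}[a,k_i]\,\xi_i .
\end{equation}
Applied with lengths $n$ and $\tau+1$, this evaluates the two outer terms of \eqref{eq:main}.

\section{ESCs over the GE Channel}\label{sec:esc}

We start with a sufficient condition for admissibility.

\begin{lem}[Gluing]\label{lem:glue}
Let $1\le u\le v$. If $E[1,v]$ and $E[u,n]$ are basic and $[u,v]$ contains at least $\tau+1-a$ unerased positions, then $E$ is admissible.
\end{lem}
\begin{proof}
If a window ends at or before $v$, or starts at or after $u$, its erasures form a basic set by heredity. Every other window contains $[u,v]$, so at most $a$ of its $\tau+1$ positions are erased.
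\end{proof}

The family $\hat U$ of \cite{VRJK} is the union of $R_A$ and the following families.
\begin{itemize}
\item For $i\in[n-\tau-1]$ and $r\in[a]$, the family $U_{A,i,r}$ consists of the patterns with
\[
E[1,i+r]=[i,i+r-1],\qquad x\triangleq w[i+r,i+\tau]\le a-r,\qquad a-r-x<w[i+\tau+1,n]\le r .
\]
\item For $i\in[n-a]$ and $a<r\le\min\{b,n-i+1\}$, the family $U_{B,i,r}$ consists of the patterns with
\[
\min E=i,\qquad i+r-1\in E,\qquad w[i,i+r-1]>a,\qquad w[i+r,i+r+\tau-a]=0 .
\]
\end{itemize}
Our $r$ is called $b'$ in \cite{VRJK}, where the empty families $U_{A,i,0}$ are also listed.

\begin{lem}[Upper Bound]\label{lem:upper}
If $\tau+1\le n\le\tau+b+2$, then $R\subseteq\hat U\subseteq\AEP$.
\end{lem}
\begin{proof}
A basic pattern outside $R_A$ lies in $U_{B,i,r}$ with $i=\min E$ and $r=\spn E$. Hence $R\subseteq\hat U$. Patterns in $R_A$ are admissible by heredity, and for the others we apply Lemma~\ref{lem:glue}.

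For $E\in U_{A,i,r}$, take $[u,v]=[i+r,i+\tau]$. Each of $E[1,v]$ and $E[u,n]$ has at most $r+x\le a$ elements, and $[u,v]$ has $\tau+1-r-x\ge\tau+1-a$ unerased positions.

For $E\in U_{B,i,r}$, take $[u,v]=[i+r,i+r+\tau-a]$, which consists of $\tau+1-a$ unerased positions. The set $E[1,v]$ has span $r\le b$. Since $v\ge\tau+2$, the set $E[u,n]$ lies in $[\tau+3,n]$ and also has span at most $b$.
\end{proof}

We turn to the lower bound. For $i\in[\tau+1]$, put $c_i=\min\{b,\tau+2-i\}$ and
\[
J_i=[i,\tau+1]\cup[i+b,i+\tau]=[i,i+c_i-1]\cup[i+b,i+\tau],
\]
where the second union is disjoint. The family $\hat L$ of \cite{VRJK} is the union of $L_0=\{E\mid w[1,\tau+1]=0\}$ and, over $i\in[\tau+1]$, the families
\begin{align*}
L_{A,i}&=\{E\mid \min E=i,\ |E\cap J_i|\le a\},\\
L_{B,i}&=\{E\mid \min E=i,\ w[i,i+c_i-1]>a,\ w[i+b,i+\tau]=0\}.
\end{align*}
Remark~\ref{rem:def} below compares this with the printed definition.

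\begin{lem}[Lower Bound]\label{lem:lower}
If $n\ge\tau+1$, then $\AEP\subseteq\hat L\subseteq R_1$.
\end{lem}
\begin{proof}
Patterns in $L_0$ belong to both $\hat L$ and $R_1$. For any other pattern, let $i=\min E\le\tau+1$ and $X=E\cap J_i$. Since $\min X=i$, we have $\spn X\le b$ exactly when $w[i+b,i+\tau]=0$, and in that case $|X|=w[i,i+c_i-1]$. Thus $E\in\hat L$ if and only if $X$ is basic. Both inclusions now follow by heredity from
\[
E[1,\tau+1]\ \subseteq\ X\ \subseteq\ E[i,i+\tau].\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
Let $1\le a\le b\le\tau$ and $\tau+1\le n\le\tau+b+2$. Then \eqref{eq:main} holds over the GE channel, and its four bounds can be computed with $O(n^3)$ arithmetic operations.
\end{thm}
\begin{proof}
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $R\subseteq\hat U\subseteq\AEP\subseteq\hat L\subseteq R_1$, which proves \eqref{eq:main}.

It remains to evaluate $P(\hat U)$ and $P(\hat L)$. The families forming $\hat L$ are disjoint, being distinguished by the first erasure $i$ and by whether $|E\cap J_i|\le a$. The families forming $\hat U$ are also disjoint. Indeed, all except $R_A$ have $|E|>a$ and $i=\min E$. In $U_{A,i,r}$ we have $w[i,i+\tau]\le a$, and $r$ is the length of the first run of erasures. In $U_{B,i,r}$ we have $w[i,i+\tau]>a$ and $r=\spn E[i,i+\tau]$.

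So it suffices to add the probabilities of these families. Let $d_i=(\min\{i+\tau,n\}-i-b+1)^+$ be the length of $[i+b,i+\tau]\cap[n]$. Applying Lemma~\ref{lem:prob} to each definition, with time running from right to left in each product, gives
\begin{align*}
P(U_{A,i,r})&=\sum_{x=0}^{a-r}\one Q_{n-\tau-i}[a-r-x+1,r]\;Q_{\tau-r}(x)\,\Psi_0\Psi_1^{r-1}\xi_i,\\
P(U_{B,i,r})&=\one\Psi_0^{\min\{\tau+1-a,\;n+1-i-r\}}\,\Psi_1\,Q_{r-2}[a-1,r-2]\,\xi_i,\\
P(L_0)&=\one\Psi_0^{\tau+1}\Pi,\\
P(L_{A,i})&=\sum_{x=0}^{a-1}\one Q_{d_i}[0,a-1-x]\,\Psi^{b-c_i}\,Q_{c_i-1}(x)\,\xi_i,\\
P(L_{B,i})&=\one\Psi_0^{d_i}\,\Psi^{b-c_i}\,Q_{c_i-1}[a,c_i-1]\,\xi_i .
\end{align*}
When $d_i=0$, the unconstrained stretch of length $b-c_i$ may extend beyond $n$; this has no effect because $\one\Psi=\one$. Together with \eqref{eq:block}, there are $O(n^3)$ terms, and each costs $O(1)$ operations once the table of Section~\ref{sec:prob} is available.
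\end{proof}

\begin{note}\label{rem:def}
In \cite{VRJK}, $c_i$ is called $b_m$, and $L_{B,i}$ is listed only for $i\le\tau+1-a$; for larger $i$ it is empty. The definition there also requires $w[i+c_i,\tau+1]=0$, which is redundant since $[i+c_i,\tau+1]\subseteq[i+b,i+\tau]$. Finally, the displayed definition of $L_{B,i}$ in the arXiv version omits the condition $e_i=1$. We have included it, since the disjointness asserted there requires it and the proof there takes $i$ to be the first erasure. Dropping it only adds patterns with $E[1,\tau+1]\subseteq[i,i+b-1]$, and these lie in $R_1$. So Lemma~\ref{lem:lower} and \eqref{eq:main} also hold under the literal reading, whose lower bound on $P_{ESC}$ is no stronger than the one above.
\end{note}

\subsubsection*{Computing the exact BEP}
The exact BEP is obtained in \cite{VRJK} by an enumeration of exponential size. This can be avoided when the block is at most two windows long, which covers the whole range of Theorem~\ref{thm:main}. We cut the block after one window and read the two parts in parallel. This device comes from the theory of scan statistics \cite{Naus}, and we combine it with Markov chain embedding \cite{FuKou}.

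\begin{thm}\label{thm:exact}
Let $1\le a\le b\le\tau$ and $\tau+1\le n\le2\tau+2$. Then $P_{ESC}(n,a,b,\tau)$ over the GE channel can be computed exactly with $O(n^7)$ arithmetic operations.
\end{thm}
\begin{proof}
Put $h=\tau+1$ and $\sigma(X)=(|X|,\min X,\max X)$, with $\sigma(\emptyset)=(0,\infty,-\infty)$. Define
\[
F_j=\big(\sigma(E[j+1,h]),\,S_j\big)\quad(0\le j\le h),\qquad
G_j=\big(\sigma(E[h+1,h+j]),\,S_{h+j}\big)\quad(0\le j\le n-h).
\]
The windows are $[j+1,j+h]$ with $0\le j\le n-h\le h$, and the pair $(F_j,G_j)$ determines whether $E[j+1,j+h]$ is basic.

Condition on a value of $S_h$ that has positive probability. The sequences $F$ and $G$ are then independent. The sequence $G_0,G_1,\dots$ is a Markov chain, because $G_{j+1}$ is obtained from $G_j$ by drawing $(S_{h+j+1},e_{h+j+1})$ given $S_{h+j}$. Likewise $F_h,F_{h-1},\dots,F_0$ is a Markov chain, because $F_{j-1}$ is obtained from $F_j$ by drawing $(S_{j-1},e_j)$ given $S_j$. At each step, each chain has $O(n^3)$ states and at most four transitions from a state.

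The Markov property is symmetric in time, so $F_0,F_1,\dots,F_h$ is a Markov chain as well. Its transitions are the reversals of the previous ones, and their probabilities follow from the laws of the $F_j$ by Bayes' rule, omitting states of probability zero. Hence $(F_j,G_j)_{j=0}^{n-h}$ is a time-inhomogeneous Markov chain with a computable initial law and $O(n^6)$ computable transitions per step. Propagate its distribution, and at each $j\in[0,n-h]$ discard the mass on states for which $E[j+1,j+h]$ is not basic. This takes $O(n^7)$ operations and leaves total mass $P(\AEP\mid S_h)$. Averaging over $S_h$ gives $P(\AEP)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
The BEP bounds of \cite{VRJK} rest on two facts: subsets of basic sets are basic, and a window with $\tau+1-a$ unerased positions has at most $a$ erasures. The channel law enters only when the bounds are evaluated. For blocks of length at most $2\tau+2$, the exact BEP can also be computed with polynomially many operations, although the bounds are much cheaper to evaluate. These results concern a single block and do not address error propagation in diagonally embedded streaming codes.

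\end{document}
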